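# Principal Eigenvalue Proportion of Gaussian Kernel Mixtures: Sharp Spectral Bounds and Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The principal eigenvalue proportion (PEP) is the fraction of a kernel's spectrum carried by its $t$ largest eigenvalues. PEP-based kernel learning rewards the *average* PEP of the basic kernels, but predicts with their *mixture*. In this paper, we ask what the average says about the mixture. For polynomial kernels it can say nothing. For isotropic Gaussian kernels we obtain a sharp answer that holds in every dimension. Let the average PEP at index $t\ge2$ be at least $1-\varepsilon$, with $\varepsilon$ small. Then the worst-case spectral mass of the mixture beyond its $s\ge t$ largest eigenvalues has exact order $\varepsilon^{m/(m+1)}$, where $m=\lfloor (s-1)/(t-1)\rfloor$ and the constants depend only on $s$ and $t$. We then derive a dimension-free generalization bound for bounded Lipschitz losses, uniform over all Gaussian mixtures, in terms of the average empirical PEP. Finally, for regression on $n$ fixed points with unit Gaussian noise, norm bound at least one and $\varepsilon\ge4t/n$, we determine the minimax rate over worst-case designs. Mixing can raise this rate by a factor of order $\log n/\log\log n$, even when the mixture is known.

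## Introduction

The accuracy of a kernel method depends on its kernel, and the decay of the kernel's eigenvalues governs how fast the method can learn (Bartlett, Bousquet, and Mendelson 2005). It is therefore natural to select kernels by their spectra. Liu et al. (2017) proposed the principal eigenvalue proportion $\beta(K,t)$ for this purpose. Their algorithms learn a mixture $K_p=\int K_\theta\,\mathrm dp(\theta)$ of possibly infinitely many basic kernels, and reward a large value of $\int\beta(K_\theta,t)\,\mathrm dp(\theta)$.

This reward is linear in $p$, which makes it convenient to optimize. However, it is not the PEP of the learned kernel. For kernels of equal trace, Ky Fan's principle gives
$$\beta(K_p,t)\le\int\beta(K_\theta,t)\,\mathrm dp(\theta),$$
and a guarantee for $K_p$ needs the opposite direction. The obstacle is that different basic kernels may have different principal subspaces, so that a mixture of nearly low-rank kernels has a flat spectrum.

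In this paper, we determine how far the inequality can be reversed for the two families used by Liu et al. For polynomial kernels there is no distribution-free reversal. For isotropic Gaussian kernels, we first show that the principal subspace of one kernel also serves every wider kernel, whatever the distribution and dimension (Theorem 1). This gives a reverse Ky Fan inequality whose exponent rises through $\frac12,\frac23,\frac34,\dots$, one step for every $t-1$ additional eigenvalues. Every step is sharp for $t\ge2$ (Theorems 2 and 3). We then prove that the average empirical PEP controls generalization over the whole Gaussian hull for bounded Lipschitz losses (Theorem 4). Last, we show that the same exponents determine a worst-case minimax rate for fixed-design regression, in the parameter range given in Theorem 5. Proofs are collected in the appendix.

### Related Work

**Measures of Generalization Error** Cortes, Kloft, and Mohri (2013) learned kernels from eigenvalue tails. They relaxed a nonconvex constraint on the tail of the mixture to a constraint on the weighted sum of the individual tails. Our spectral bounds give the worst-case gap of this relaxation for Gaussian kernels. Kloft and Blanchard (2012) and Koltchinskii and Yuan (2010) proved fast rates for finitely many kernels, under conditions on the dependence between their feature spaces and with bounds involving the number of kernels. We need no such condition. Liu et al. (2017) stated PEP bounds with remainder $O(\log(n)/n)$. These cannot hold as printed (Proposition 2), and Theorem 4 supplies a valid replacement for Gaussian kernels.

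**Infinite Kernel Learning** Micchelli and Pontil (2005) and Gehler and Nowozin (2008) developed learning over continuously parameterized kernels. The dimension-free bounds of Srebro and Ben-David (2006) and Ying and Campbell (2010) cover Gaussian families. They are of order $n^{-1/2}$ up to logarithms and do not improve when the spectra are concentrated.

**Spectra of Kernel Matrices** Monotonicity of the empirical PEP in the bandwidth follows from the majorization theorem of Bapat and Sunder (1985), and Gomi and Tsuji (2026) record monotonicity of the determinant. Janz, Akhavan, and Tsybakov (2026) bound the effective dimension of a single kernel over worst-case designs. These results concern eigenvalues, whereas mixtures also require control of eigenvectors. Kressner et al. (2020) approximate a parameterized kernel family using common landmark points, but the resulting subspace varies with the parameter.

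The closest predecessor of our Lemma 1 is the theorem of Gomi and Meckes (2025) that a finite metric space of negative type has magnitude at most its cardinality. That theorem is the case $\theta=0$, $\alpha\to0$ of the lemma, and its proof also halves the bandwidth parameter. Combining an adjoint channel with the operator Jensen inequality is familiar in quantum information (Buscemi, Das, and Wilde 2016). Geometric thresholds like those in our Theorem 2 are familiar in simultaneous approximation (Kumar and Kleinberg 2006).

## Notations and Preliminaries

Unless stated otherwise, the basic kernels are
$$K_\theta(\mathbf x,\mathbf x')=\exp(-\theta\|\mathbf x-\mathbf x'\|^2),\qquad \mathbf x,\mathbf x'\in\mathbb R^d,\quad\theta\in\Omega=[0,\bar\theta],$$
where $\bar\theta>0$ is arbitrary. For a probability measure $p$ on $\Omega$, let $K_p=\int K_\theta\,\mathrm dp(\theta)$, and let $\|f\|_{K_p}$ be the norm of its reproducing kernel Hilbert space.

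Given a probability measure $\mu$ on $\mathbb R^d$, we write $\mathbf K$ for the integral operator of $K$ on $L^2(\mu)$. Given $n$ points, $\mathbf K$ is the matrix $[\frac1nK(\mathbf x_i,\mathbf x_j)]$. In both cases $\operatorname{tr}\mathbf K_\theta=1$. The eigenvalues $\lambda_i(\mathbf K)$ are listed in decreasing order.

**Definition 1 (PEP and Average Deficit).** The PEP of $K$ at index $t\geq1$ is $\beta(K,t)=\sum_{i\le t}\lambda_i(\mathbf K)/\operatorname{tr}\mathbf K$. The *deficit* of $K_\theta$ and the *average deficit* of $p$ are
$$\tau_\theta=1-\beta(K_\theta,t),\qquad \varepsilon(p)=\int_\Omega\tau_\theta\,\mathrm dp(\theta).$$

Hats denote the versions computed from a sample. The results of the next section apply to operators and sample matrices alike. For an operator of trace one, Ky Fan's principle says that $1-\beta(K,s)$ is the minimum of $\operatorname{tr}((I-\Pi)\mathbf K)$ over orthogonal projections $\Pi$ of rank at most $s$.

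For $\alpha>0$, the effective dimension satisfies
$$\mathcal N_\theta(\alpha):=\operatorname{tr}\big(\mathbf K_\theta(\mathbf K_\theta+\alpha I)^{-1}\big)\le\min\{t+\tau_\theta/\alpha,\ 1/\alpha\}.\tag{1}$$

For a loss $\ell$ and an i.i.d. sample $S=\{(\mathbf x_i,y_i)\}_{i=1}^n$ from $P$, let $R(f)$ and $\hat R(f)$ be the risk and the empirical risk. The letters $C,c,C_0$ denote positive absolute constants.

## Spectral Bounds

In this section, we bound the PEP of a mixture by the average PEP. Such a bound must use the structure of the family.

**Proposition 1.** *For the polynomial kernels $K_\theta=(1+\mathbf x^{\mathrm T}\mathbf x')^\theta$, $\theta=1,\dots,N$, and any $\eta>0$, there are $\mu$ and $p$ such that $\beta(K_\theta,1)\ge1-\eta$ for every $\theta$, but $\beta(K_p,s)\le s/N+\eta$ for every $s$.*

### A Common Principal Subspace

The structure that we use for Gaussian kernels is the following trace inequality.

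**Lemma 1.** *The functions $\tau_\theta$ and $\mathcal N_\theta(\alpha)$ are nondecreasing in $\theta$. Moreover, for $\theta\le\theta'$ and $\alpha>0$,*
$$\operatorname{tr}\big(\mathbf K_\theta(\mathbf K_{\theta'}+\alpha I)^{-1}\big)\le\mathcal N_{(\theta+\theta')/2}(\alpha)\le\mathcal N_{\theta'}(\alpha).$$

**Theorem 1.** *Let $s\ge t$, and let $\Pi$ be the projection onto $s$ leading eigenfunctions of $\mathbf K_{\theta'}$. Then, for every $\theta\le\theta'$,*
$$\operatorname{tr}\big((I-\Pi)\mathbf K_\theta\big)\le\frac{2(s+1)}{s+1-t}\,\tau_{\theta'}.$$

With $s=2t-1$ the factor is $4$. Thus one eigendecomposition gives a subspace on which every wider Gaussian kernel, and every mixture of such kernels, loses at most $4\tau_{\theta'}$ of its trace.

### PEP of Mixtures

A small average deficit still allows $p$ to put a little weight on narrow kernels with large deficits. The next two theorems determine the effect of this weight.

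**Theorem 2.** *For every $d$, $\mu$, $p$ and all integers $t,m\ge1$,*
$$1-\beta\big(K_p,\,m(t-1)+1\big)\le16(t+1)\,\varepsilon(p)^{\frac m{m+1}},$$
$$1-\beta(K_p,\,2mt)\le8\,\varepsilon(p)^{\frac m{m+1}}.$$

**Theorem 3.** *Let $t\ge2$, $J\ge1$, $0<\varepsilon\le2^{-J}$ and $D=J(t-1)$. There are a measure $\mu$ on $D+1$ points of the real line and a measure $p$ with $\varepsilon(p)\le\varepsilon$ such that*
$$\lambda_{D+1}(\mathbf K_p)\ge\frac{\varepsilon^{1-1/J}}{20D}.$$
*If $n\varepsilon\ge4t$, then $\mu$ can be the empirical measure of $n$ points, with repetitions.*

Taking $J=m+1$ answers our question.

**Corollary 1.** *Let $2\le t\le s$, $m=\lfloor(s-1)/(t-1)\rfloor$ and $0<\varepsilon\le2^{-m-1}$. Then*
$$\frac{\varepsilon^{\frac m{m+1}}}{20(m+1)(t-1)}\ \le\ \sup_{d,\ \mu,\ p:\ \varepsilon(p)\le\varepsilon}\big(1-\beta(K_p,s)\big)\ \le\ 16(t+1)\,\varepsilon^{\frac m{m+1}}.$$

At the same index $s=t$, mixing therefore turns a deficit $\varepsilon$ into one of order $\sqrt\varepsilon$ in the worst case.

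To lose only a constant factor, $O(t\log(1/\varepsilon))$ eigenvalues suffice, by the second bound of Theorem 2 with $m=\lceil\log_2(1/\varepsilon)\rceil$. This many are also necessary for $t\ge2$, since Theorem 3 gives $1-\beta(K_p,s)\ge\varepsilon^{1-1/J}/40$ whenever $s\le D/2$.

## Generalization Bounds

Theorem 2 describes each mixture separately. A kernel learning algorithm chooses $p$ after seeing the sample, so it needs a uniform bound with a computable penalty.

### Generalization Bounds with PEP and Empirical PEP

**Theorem 4.** *Assume that, on $[-\Delta,\Delta]$, each $\ell(\cdot,y)$ is $L$-Lipschitz with values in $[0,M]$. Fix $t\ge1$, $k\ge2$ and $\delta\in(0,1)$, and let $J=\lceil\log_2(2+nL^2\Delta^2/M^2)\rceil$. With probability at least $1-\delta$, for every $p$ and every $f$ with $\|f\|_{K_p}\le\Delta$,*
$$R(f)\le\frac k{k-1}\hat R(f)+CL\Delta\sqrt{\frac{\min\{\varepsilon(p),\hat\varepsilon(p)\}}n}+CkM\,\frac{J\big(t+\log(8J/\delta)\big)}n .$$

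The bound does not depend on the dimension, the range of bandwidths or the number of kernels in the mixture. With the other parameters fixed, its remainder is
$$O\Big(\sqrt{\hat\varepsilon(p)/n}+\frac{\log n\,\log\log n}{n}\Big).$$
It is faster than the traditional rate $n^{-1/2}$ whenever the average empirical PEP tends to one. We do not claim that the logarithmic factors are optimal. The square root, however, is necessary.

**Proposition 2.** *For every $n$ and $\varepsilon\in(0,1)$, there are a distribution $P$ and a Gaussian kernel with population and empirical deficits at most $\varepsilon$ for which the following holds. Under the absolute loss, every sample of size $n$ admits an $f$ with norm at most one, $\hat R(f)=0$ and $R(f)=\frac12\sqrt{\varepsilon/n}$.*

For $\varepsilon=1/2$ and large $n$, this contradicts Theorems 1 and 2 of Liu et al. (2017) as printed. For Gaussian kernels, Theorem 4 shows that their penalty is nevertheless a valid measure of complexity.

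## Kernel Learning Algorithm

In this section, we show that a constraint on the average PEP leads to a minimax optimal estimator. Fix design points $\mathbf x_1,\dots,\mathbf x_n$ and observe $y_i=f^*(\mathbf x_i)+g_i$, where the $g_i$ are independent standard Gaussians. Assume that $\|f^*\|_{K_p}\le\Delta$ for some unknown $p$ with $\hat\varepsilon(p)\le\varepsilon$. The risk of an estimator $\hat f$ is $\mathbb E\,\frac1n\sum_i(\hat f(\mathbf x_i)-f^*(\mathbf x_i))^2$.

Consider
$$\min_{p,f}\ \sum_{i=1}^n\big(y_i-f(\mathbf x_i)\big)^2\qquad\text{s.t.}\quad\|f\|_{K_p}\le\Delta,\quad\hat\varepsilon(p)\le\varepsilon.\tag{2}$$
This is a convex program in $p$ and $\mathbf f=n^{-1/2}(f(\mathbf x_i))_i$. Indeed, $\hat\varepsilon$ is linear in $p$, and the norm constraint is equivalent to $\mathbf f\mathbf f^{\mathrm T}\preceq\Delta^2\mathbf K_p$.

**Theorem 5.** *Let $t\ge2$, $4t/n\le\varepsilon\le1$ and $\Delta\ge1$, and put*
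$$\rho=\min\Big\{1,\ \min_{m=0,1,2,\dots}\Big(\frac{mt}n+\Delta\sqrt{\frac{\varepsilon^{m/(m+1)}}n}\Big)\Big\}.$$
*For every design in every dimension, the solution of (2) has risk at most $C\rho$. Conversely, there are a design in $\mathbb R^n$ and a single $p$ with $\hat\varepsilon(p)\le\varepsilon$ such that every estimator has risk at least $c\rho$ for some $f^*$ with $\|f^*\|_{K_p}\le\Delta$.*

For example, let $t=2$, $\Delta=1$ and $\varepsilon=8/n$. If a single kernel has deficit at most $\varepsilon$, then projection onto its two leading eigenvectors has risk at most $10/n$. If only the average deficit is at most $\varepsilon$, the worst-case optimal risk is
$$\frac1n\min_m\Big(2m+\sqrt8\,(n/8)^{\frac1{2m+2}}\Big)=\Theta\Big(\frac{\log n}{n\log\log n}\Big).$$
The lower bound holds for a known $p$. Hence the extra factor is caused by mixing, and having to learn $p$ costs only a constant factor in the worst case.

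## Conclusion

We have determined how well the average PEP of isotropic Gaussian kernels controls the PEP of their mixture. The answer is a sequence of sharp exponents $m/(m+1)$, independent of the dimension, and it rests on one trace inequality between bandwidths. The same inequality yields a uniform generalization bound and, for $\varepsilon\ge4t/n$, the worst-case minimax rate of PEP-constrained regression. The minimax rate for smaller $\varepsilon$ remains open.

## Appendix: Proofs

### Proof of Proposition 1

Give $\mathbf x_i=\sqrt{B^{2i}-1}\,\mathbf e_i$ mass proportional to $B^{-i^2}$, for $i=1,\dots,N$. Up to a factor independent of $\theta$, the symmetric matrix representing $\mathbf K_\theta$ has diagonal entries $B^{\theta^2-(i-\theta)^2}$ and off-diagonal entries at most one. After division by $B^{\theta^2}$, it tends to $\mathbf e_\theta\mathbf e_\theta^{\mathrm T}$ as $B\to\infty$. With $p(\theta)\propto B^{-\theta^2}$, the trace-normalized mixture tends to $I/N$. ∎

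### Proof of Lemma 1

On complex $L^2(\mu)$, let $U_\omega$ be multiplication by $e^{\mathrm i\omega^{\mathrm T}\mathbf x}$, which is unitary. For $r\ge0$ put
$$\Gamma_r(A)=\mathbb E\,U_\omega AU_\omega^*,\qquad\omega\sim N(0,2rI_d).$$
Then $\Gamma_r(I)=I$ and $\Gamma_r(\mathbf K_\theta)=\mathbf K_{\theta+r}$. By Jensen's inequality, every concave unitarily invariant function of $\mathbf K_\theta$ is nondecreasing in $\theta$. This applies to $\tau_\theta$, to $\mathcal N_\theta(\alpha)$ and to $\log\det(I+\mathbf K_\theta/\alpha)$.

Now let $r=(\theta'-\theta)/2$ and $Y=\mathbf K_{\theta+r}+\alpha I$, so that $\mathbf K_{\theta'}+\alpha I=\Gamma_r(Y)$. For positive invertible $X$,
$$\langle v,X^{-1}v\rangle=\sup_w\big(2\operatorname{Re}\langle v,w\rangle-\langle w,Xw\rangle\big)$$
is convex in $X$. Hence $\Gamma_r(Y)^{-1}\preceq\Gamma_r(Y^{-1})$. Since $U_\omega^*=U_{-\omega}$ and $\omega$ is symmetric,
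$$\operatorname{tr}\big(\mathbf K_\theta\Gamma_r(Y)^{-1}\big)\le\operatorname{tr}\big(\mathbf K_\theta\Gamma_r(Y^{-1})\big)=\operatorname{tr}\big(\Gamma_r(\mathbf K_\theta)Y^{-1}\big)=\mathcal N_{\theta+r}(\alpha).\qquad∎$$

### Proof of Theorem 1

We have $\lambda_{s+1}(\mathbf K_{\theta'})\le\alpha_0:=\tau_{\theta'}/(s+1-t)$. For $\alpha>\alpha_0$, it follows that $I-\Pi\preceq2\alpha(\mathbf K_{\theta'}+\alpha I)^{-1}$. By Lemma 1 and (1),
$$\operatorname{tr}((I-\Pi)\mathbf K_\theta)\le2\alpha\mathcal N_{\theta'}(\alpha)\le2(\alpha t+\tau_{\theta'}).$$
Let $\alpha\downarrow\alpha_0$. ∎

### Proof of Theorem 2

**Subspaces for one threshold.** For each $\theta'$ we need a projection $\Pi$ such that
$$\operatorname{tr}((I-\Pi)\mathbf K_\theta)\le A\,\tau_{\theta'}\quad\text{for all }\theta\le\theta'.\tag{3}$$
Theorem 1 gives one of rank at most $2t$ with $A=4$. We also construct one of rank at most $t$, with $A=8(t+1)$, whose range contains the constant function $u=1$.

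Take $\Pi_0$ from Theorem 1 with $s=t$, and put $\eta=2(t+1)\tau_{\theta'}$. If $\eta\ge1$, then $\Pi=uu^*$ works. Otherwise, since $\mathbf K_0=uu^*$, we have $\|(I-\Pi_0)u\|^2\le\eta<1$. Set
$$v=\Pi_0u/\|\Pi_0u\|,\qquad\Pi=\Pi_0-vv^*+uu^*.$$
The range of $\Pi_0-vv^*$ is orthogonal to $u$, so $\Pi$ is a projection. Also $\|\Pi-\Pi_0\|=\|(I-\Pi_0)u\|\le\sqrt\eta$. Therefore $\|(I-\Pi)\mathbf K_\theta^{1/2}\|_F\le2\sqrt\eta$, which is (3).

**Combining thresholds.** Let $\varepsilon\in(0,1]$ be any upper bound on $\varepsilon(p)$, and put $q=\varepsilon^{-1/(m+1)}$. The function $\tau_\theta$ is continuous, because $\mathbf K_\theta$ is continuous in Hilbert–Schmidt norm, and $\tau_0=0$. For $j=1,\dots,m$, let $\theta_j$ be the largest $\theta\in\Omega$ with $\tau_\theta\le\varepsilon q^j$. Let $\Pi$ project onto the sum of the $m$ subspaces given by (3) for $\theta'=\theta_j$.

Then $\operatorname{tr}((I-\Pi)\mathbf K_\theta)$ is at most

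- $Aq\varepsilon$, if $\theta\le\theta_1$;
- $A\varepsilon q^j\le Aq\tau_\theta$, if $\theta_{j-1}<\theta\le\theta_j$ and $2\le j\le m$;
- $1=\varepsilon q^{m+1}\le q\tau_\theta$, if $\theta>\theta_m$.

In every case it is at most $Aq(\varepsilon+\tau_\theta)$. Integration gives
$$\operatorname{tr}((I-\Pi)\mathbf K_p)\le2Aq\varepsilon=2A\varepsilon^{m/(m+1)}.$$
The rank of $\Pi$ is at most $2mt$ for the first choice of subspaces. It is at most $m(t-1)+1$ for the second, because all the subspaces contain $u$. Apply Ky Fan's principle and let $\varepsilon\downarrow\varepsilon(p)$. ∎

### Proof of Theorem 3

Put $r=t-1$ and $q=\varepsilon^{-1/J}\ge2$. For $j=1,\dots,J$, level $j$ consists of the points $iB^{-j}$, $i=1,\dots,r$. Each has mass $w_j$, where
$$\frac{\varepsilon q^j}{16r}\le w_j\le\frac{\varepsilon q^j}{8r}.$$
If $n\varepsilon\ge4t$, the upper limit is at least $1/n$, so $w_j$ can be a multiple of $1/n$. The levels have total mass at most $1/4$. Put the remaining mass $w_0\ge3/4$ at the origin.

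Let $\theta_j=B^{2j+1}$. Rescaling the points brings these parameters into $\Omega$ without changing the operators. Let $p$ give weight $q^{1-j}/J$ to $\theta_j$ and the remaining weight to $0$.

Let $B\to\infty$. Two points that both lie at the origin or in levels above $j$ are within distance $rB^{-j-1}$. Any other two distinct points are at distance at least $B^{-j}/2$. Hence $K_{\theta_j}$ tends to the indicator kernel of a partition: the points of levels $1,\dots,j$ are singletons, and all other points form one block. The nonzero eigenvalues of the limit are the masses of the blocks.

Keeping the large block and level $j$, we see that the limiting deficit is at most $r\sum_{1\le i<j}w_i\le\varepsilon q^{j-1}/4$. The limiting average deficit is therefore at most $\varepsilon/4$.

The limit of $\mathbf K_{\theta_j}$ dominates $w_j$ times the coordinate projection onto level $j$. The limit of $\mathbf K_{\theta_J}$ is diagonal and has the additional entry $w_0$ at the origin. Since
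$$\frac{q^{1-j}}Jw_j\ge\frac{\varepsilon q}{16D},\qquad\frac{q^{1-J}}Jw_0\ge\frac{3\varepsilon q}{4J},$$
the limit of $\mathbf K_p$ dominates $\frac{\varepsilon q}{16D}I$ on the $(D+1)$-dimensional space $L^2(\mu)$. A sufficiently large $B$ proves the theorem. ∎

### A Bound Uniform in the Bandwidth

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$, and let $g\sim\gamma$. We use two published facts.

- **(F1)** For closed symmetric convex sets, $\gamma(A\cap A')\ge\gamma(A)\gamma(A')$ (Royen 2014).
- **(F2)** For a closed set $A$, $\mathbb E\operatorname{dist}(g,A)^2\le2\log(1/\gamma(A))$. This is the transportation inequality of Talagrand (1996), applied to $\gamma$ conditioned on $A$.

**Lemma 2.** *Consider the kernel matrices of $N$ points. Let $q\ge2$, $T\ge1$, $J\ge1$, $a_j=q^{j-J}$ and $\alpha_j=a_j/T$. Suppose that $0=\theta_0\le\theta_1\le\dots\le\theta_J=\bar\theta$ satisfy $\mathcal N_{\theta_j}(\alpha_j)\le T$ for $1\le j\le J$. Put $b(\theta)=a_j$ for the least $j\ge1$ with $\theta\le\theta_j$. For a suitable absolute constant $C_0$, the set*
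$$\mathcal C=\{z\in\mathbb R^N:\ z^{\mathrm T}\mathbf K_\theta z\le C_0\,q\,b(\theta)\ \text{ for all }\theta\in\Omega\}$$
*satisfies*
$$\gamma(\mathcal C)\ge e^{-(2+q/2)JT},\qquad\mathbb E\operatorname{dist}(g,\mathcal C)^2\le10JT.$$

The hypothesis for $j=J$ is automatic by (1). We will apply the lemma as follows. If $\|f\|_{K_p}\le\Delta$, $\mathbf f=N^{-1/2}(f(\mathbf x_i))_i$ and $z\in\mathcal C$, then
$$|z^{\mathrm T}\mathbf f|\le\Delta\sqrt{z^{\mathrm T}\mathbf K_pz}\le\Delta\sqrt{C_0q\textstyle\int b\,\mathrm dp}.\tag{4}$$

*Proof.* Define
$$A_j=\mathbf K_{\theta_j}/\alpha_j,\qquad\Sigma=\Big(I+\sum_{j=1}^JA_j\Big)^{-1},\qquad G_j(\theta)=\log\det(I+\mathbf K_\theta/\alpha_j).$$
Each $G_j$ is continuous and nondecreasing, and $G_J(\theta_J)\le1/\alpha_J=T$. We show that $\Sigma^{1/2}g$ lies in $\mathcal C$ with probability at least $e^{-2JT}$, and then compare it with $g$.

**Step 1: the size of $\Sigma$.** Since $\Sigma\preceq(I+A_j)^{-1}$,
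$$\operatorname{tr}(I-\Sigma)=\sum_j\operatorname{tr}(\Sigma A_j)\le JT.\tag{5}$$
For $A\succeq0$, the increment $\log\det(X+A)-\log\det X$ decreases as $X$ increases in the positive semidefinite order. So, for $j\ge2$, adding $A_j$ to $I+\sum_{i<j}A_i$ raises the log determinant by at most
$$\log\det(I+A_{j-1}+A_j)-G_{j-1}(\theta_{j-1}).$$
By concavity and Lemma 1,
$$\log\det(I+A_{j-1}+A_j)\le G_j(\theta_j)+\operatorname{tr}\big((I+A_j)^{-1}A_{j-1}\big)\le G_j(\theta_j)+qT.$$
Summing over $j$, the terms telescope, and
$$\log\det\Sigma^{-1}\le T+(J-1)qT\le qJT.\tag{6}$$

**Step 2: cells.** Cover each $[\theta_{j-1},\theta_j]$ by at most $1+G_j(\theta_j)-G_j(\theta_{j-1})$ closed subintervals, called cells, on which $G_j$ increases by at most one. For $j<J$,
$$G_j(\theta_j)-G_{j+1}(\theta_j)=\int_{\alpha_j}^{q\alpha_j}\mathcal N_{\theta_j}(\alpha)\frac{\mathrm d\alpha}\alpha\le T\log q.$$
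The total number of cells is therefore at most $J+T+JT\log q\le2qJT$.

**Step 3: one cell.** Fix a cell in $[\theta_{j-1},\theta_j]$ and put $\mathbf M_\theta=\Sigma^{1/2}\mathbf K_\theta\Sigma^{1/2}$. Lemma 1 gives $\operatorname{tr}\mathbf M_\theta\le\alpha_jT=a_j$ on this cell. For $\theta\le\theta'$ in the cell, set
$$\mathbf B=\mathbf K_{\theta'}+\alpha_jI,\qquad\mathbf R=\mathbf B^{-1/2}(\mathbf K_\theta+\alpha_jI)\mathbf B^{-1/2},\qquad\xi=G_j(\theta')-G_j(\theta)\le1.$$
We have $\log\det\mathbf R=-\xi$, and Lemma 1 gives $\operatorname{tr}(\mathbf R-I)\le0$. Thus the eigenvalues $x_i$ of $\mathbf R$ satisfy
$$\sum_i(x_i-1-\log x_i)\le\xi.$$
Each term is nonnegative, so every $x_i\le4$. On $(0,4]$ we have $x-1-\log x\ge(x-1)^2/8$, and hence $\|\mathbf R-I\|_F^2\le8\xi$. Moreover,
$$\|\Sigma^{1/2}\mathbf B^{1/2}\|^2=\|\mathbf M_{\theta'}+\alpha_j\Sigma\|\le2a_j.$$
It follows that $\|\mathbf M_\theta-\mathbf M_{\theta'}\|_F^2\le32a_j^2\xi$.

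Let $X_\theta=g^{\mathrm T}\mathbf M_\theta g-\operatorname{tr}\mathbf M_\theta$. The fourth moment formula for Gaussian quadratic forms gives
$$\mathbb E(X_\theta-X_{\theta'})^4\le60\|\mathbf M_\theta-\mathbf M_{\theta'}\|_F^4\le Ca_j^4\xi^2.$$
Parameterize the cell by the value of $G_j$ and subdivide dyadically. At depth $l$ there are $2^l$ increments, and their maximum has expectation at most $(2^l\cdot Ca_j^44^{-l})^{1/4}$. These bounds sum to $Ca_j$. So, for an absolute $C_0$,
$$\mathbb E\sup_{\theta\in\text{cell}}g^{\mathrm T}\mathbf M_\theta g\le C_0a_j/2.$$
By Markov's inequality, the supremum is at most $C_0qa_j$ with probability at least $1-1/(2q)$.

**Step 4: all cells.** These events are closed, symmetric and convex. By (F1),
$$\Pr(\Sigma^{1/2}g\in\mathcal C)\ge\big(1-\tfrac1{2q}\big)^{2qJT}\ge e^{-2JT}.$$
Since $\Sigma\preceq I$, the density of $N(0,\Sigma)$ is at most $(\det\Sigma)^{-1/2}$ times that of $\gamma$. With (6), this proves the first claim. For the second,
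$$\operatorname{dist}(g,\mathcal C)\le\|(I-\Sigma^{1/2})g\|+\operatorname{dist}(g,\Sigma^{-1/2}\mathcal C).$$
The two terms have second moments at most $JT$ and $4JT$, by (5) and (F2). ∎

### Proof of Theorem 4

We use three further published facts. For bounded nonempty $A\subset\mathbb R^N$, the Wills functional is
$$W(A)=\mathbb E\exp\sup_{a\in A}\big(g^{\mathrm T}a-\tfrac12\|a\|^2\big)=(2\pi)^{-N/2}\int e^{-\operatorname{dist}(x,A)^2/2}\,\mathrm dx.$$

- **(F3)** $W$ does not increase under $1$-Lipschitz maps (Mourtada 2023, Theorem 4.1).
- **(F4)** If $\varphi$ is even and convex, with $0<\int e^{-\varphi}<\infty$ and Legendre transform $\varphi^*$, then $\int e^{-\varphi}\int e^{-\varphi^*}\le(2\pi)^N$ (Ball 1986; Artstein-Avidan, Klartag, and Milman 2004).
- **(F5)** Let $Z\ge0$ be a function of independent variables. Suppose that $Z_i$ does not depend on the $i$-th variable, $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. Then $\Pr(Z\ge\mathbb EZ+x)\le e^{-x^2/(2\mathbb EZ+2x/3)}$ and $\Pr(Z\le\mathbb EZ-x)\le e^{-x^2/(2\mathbb EZ)}$ (Boucheron, Lugosi, and Massart 2000).

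For symmetric $A$, apply (F4) to $\varphi=\frac12\operatorname{dist}(\cdot,\operatorname{conv}A)^2$. Its transform is $\frac12\|z\|^2+\sup_{a\in A}z^{\mathrm T}a$. Thus, for every closed set $\mathcal C$ of positive measure,
$$\log W(A)\le\sup_{z\in\mathcal C,\,a\in A}z^{\mathrm T}a+\log(1/\gamma(\mathcal C)).\tag{7}$$

**Step 1: concentration.** The variable $Z=\hat{\mathcal N}_\theta(\alpha)$ satisfies the hypotheses of (F5). To see this, let $Z_i$ be the same trace with row and column $i$ deleted, and put $V=\alpha(\mathbf K_\theta+\alpha I)^{-1}$. Block inversion gives
$$Z-Z_i=1-(V^2)_{ii}/V_{ii}\in[0,\,1-V_{ii}],$$
and $\sum_i(1-V_{ii})=Z$.

**Step 2: deterministic thresholds.** Take $q=2$ and $T=32(t+\log(8J/\delta))$, with $a_j,\alpha_j$ as in Lemma 2. For $j<J$, let $\theta_j$ be the largest $\theta\in\Omega$ with $\mathbb E\hat{\mathcal N}_\theta(\alpha_j)\le T/4$. These thresholds are nondecreasing. Together with $\theta_J=\bar\theta$, they define a deterministic function $b$.

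If $\theta_j<\bar\theta$, the expectation equals $T/4$ by continuity. By (F5), with probability at least $1-\delta/8$, all such $j$ satisfy $\hat{\mathcal N}_{\theta_j}(\alpha_j)\ge T/8$. Lemma 1 and (1) then give
$$\hat\tau_\theta\ge\alpha_j(T/8-t)\ge a_j/16\qquad\text{for }\theta>\theta_j.$$
The same bound holds for $\tau_\theta$. Indeed, we may take expectations in (1), and $\mathbb E\hat\tau_\theta\le\tau_\theta$ by Ky Fan's principle for the covariance operator in feature space. On this event,
$$\int b\,\mathrm dp\le a_1+32\min\{\varepsilon(p),\hat\varepsilon(p)\}\quad\text{for all }p.\tag{8}$$

Let $S'$ be an independent copy of $S$. Let $\mathcal E$ be the event that the $2n$ pooled points satisfy the hypothesis of Lemma 2. Deleting the off-diagonal blocks of their kernel matrix averages two orthogonal conjugates, so it can only increase the effective dimension. The pooled effective dimension is therefore at most the sum of those of $S$ and $S'$. By (F5), each summand exceeds $T/2$ at level $j<J$ with probability at most $\delta/(8J)$. Hence $\Pr(\mathcal E^c)\le\delta/4$.

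**Step 3: symmetrization.** Let $\mathcal H_j$ consist of all $f$ with $\|f\|_{K_p}\le\Delta$ for some $p$ with $\int b\,\mathrm dp\le a_j$. Write $h=\ell(f(\mathbf x),y)/M$, and let $Ph$, $P_nh$, $P_n'h$ be its population mean and its means on $S$, $S'$. Put $\kappa=1/(4k)$ and
$$r_j=\frac{4\pi kJT}n+\frac{2L\Delta}M\sqrt{\frac{\pi C_0a_j}n}.$$
We bound the probability that, for some $j$ and some $f\in\mathcal H_j$,
$$(1-1/k)Ph-P_nh>r_j+k/n.\tag{9}$$
For fixed $f$, Cantelli's inequality gives $P_n'h\ge Ph-\sqrt{Ph/n}\ge(1-\kappa)Ph-k/n$ with probability at least $1/2$. Since $(1-\kappa)^2\ge(1+\kappa)(1-4\kappa)$, this and (9) imply
$$(P_n'-P_n)h-\kappa(P_n'+P_n)h>r_j.\tag{10}$$
So the probability of (9) is at most twice that of (10), each for some $j$ and $f\in\mathcal H_j$.

The event $\mathcal E$ is unchanged by swapping the $i$-th observations of $S$ and $S'$. Condition on the pooled sample, assume $\mathcal E$, and make independent random swaps, encoded by signs $\sigma_i$. Let $\phi_i=h(\mathbf x_i',y_i')-h(\mathbf x_i,y_i)$. The sum of these two losses is at least $\phi_i^2$. Hence, after the swaps, $n$ times the left side of (10) is at most the offset Rademacher supremum (Liang, Rakhlin, and Sridharan 2015)
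$$Y_j=\sup_{f\in\mathcal H_j}\big(\sigma^{\mathrm T}\phi-\kappa\|\phi\|^2\big).$$

**Step 4: an exponential moment.** Let $\mathcal F_j\subset\mathbb R^{2n}$ be the symmetric set of normalized evaluation vectors of $\mathcal H_j$. The map $\mathbf f\mapsto\phi$ is $(2\sqrt nL/M)$-Lipschitz. Put $\zeta=1/(\pi k)$, so that $\zeta\kappa=\frac12(\zeta\sqrt{\pi/2})^2$.

Write $g_i=\sigma_i|g_i|$ and apply Jensen's inequality over the $|g_i|$. Then (F3), (7), (4) and Lemma 2 give
$$\begin{aligned}\log\mathbb Ee^{\zeta Y_j}&\le\log W\big(\zeta\sqrt{\pi/2}\,\phi(\mathcal F_j)\big)\\&\le\log W\big(\zeta\sqrt{2\pi n}\,(L/M)\,\mathcal F_j\big)\\&\le3JT+2\zeta\,(L\Delta/M)\sqrt{\pi C_0na_j}.\end{aligned}$$
Thus $\Pr(Y_j>nr_j)\le e^{-JT}\le\delta/(8J)$. The probability of (9) is consequently at most $2(\delta/4+\delta/8)=3\delta/4$.

With probability at least $1-\delta$, inequality (8) holds and (9) fails for all $j$ and $f\in\mathcal H_j$. Given $p$, choose $j$ with $\int b\,\mathrm dp\le a_j\le2\int b\,\mathrm dp$. Use (8) and $a_1\le2M^2/(nL^2\Delta^2)$, and multiply by $Mk/(k-1)\le2M$. ∎

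### Proof of Proposition 2

Let $\mathbf x$ be uniform on the $2n$ vertices of a regular simplex, and let $y=0$. Scale the simplex so that the kernel equals $1-\varepsilon$ between distinct vertices. Testing against the constant function shows that both deficits are at most $\varepsilon$.

The unnormalized Gram matrix of the vertices dominates $\varepsilon I$. So a function of norm at most one takes the value $\sqrt{\varepsilon/n}$ on $n$ unobserved vertices and vanishes on the other vertices. This function has the stated risks. ∎

### Proof of Theorem 5

**Upper bound.** Let $e=\|\hat{\mathbf f}-\mathbf f^*\|$, so that the risk is $\mathbb Ee^2$. Optimality in (2) gives
$$e^2\le2g^{\mathrm T}(\hat{\mathbf f}-\mathbf f^*)/\sqrt n.$$
In particular $\mathbb Ee^2\le4$.

Take a set $\mathcal C$ from Lemma 2, and let $H$ be the supremum of $|z^{\mathrm T}\mathbf f|$ over $z\in\mathcal C$ and feasible $\mathbf f$. Splitting $g$ at its nearest point in $\mathcal C$ gives $e^2\le2(2H+e\operatorname{dist}(g,\mathcal C))/\sqrt n$. Hence
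$$\mathbb Ee^2\le8H/\sqrt n+40JT/n.\tag{11}$$

For $m=0$, take $J=T=1$ and $q=2$. Then $b\equiv1$, and (4) and (11) give risk at most $C\Delta/\sqrt n$.

For $m\ge1$, take $J=2(m+1)$, $T=2t$ and $q=\max\{2,\varepsilon^{-1/J}\}$. For $j<J$, let $\theta_j$ be the largest $\theta$ with $\hat\tau_\theta\le a_j/2$. The hypothesis of Lemma 2 follows from (1). Also $b(\theta)\le q(\varepsilon+2\hat\tau_\theta)$, so (4) gives
$$H\le\Delta q\sqrt{3C_0\varepsilon}\le C\Delta\sqrt{\varepsilon^{m/(m+1)}}.$$
Substituting in (11) and minimizing over $m$ proves the upper bound.

**Lower bound.** If $\mathbf K_p$ has $D$ eigenvalues at least $\nu$, then the minimax risk for this $p$ is at least
$$c\min\{D/n,\ \Delta^2\nu\}.\tag{12}$$
Indeed, the feasible vectors contain a $D$-dimensional cube of half-side $\min\{n^{-1/2},\Delta\sqrt{\nu/D}\}$, and the two-point testing bound applies in each coordinate.

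Besides Theorem 3, we use a *simplex design*. It has $D\le n$ equidistant sites, each repeated at least $n/(2D)$ times, and one kernel with value $1-\eta$ between distinct sites. This kernel has $D$ eigenvalues at least $\eta/(2D)$. Its deficit is at most $\eta$, and is zero if $D\le t$.

Suppose first that $\Delta\sqrt n<t$. Use the simplex design with $D=\lceil\Delta\sqrt n\rceil\le t$ and $\eta=1/2$. Then (12) is at least $c\Delta/\sqrt n\ge c\rho$.

Otherwise put $u=\Delta\sqrt{\varepsilon n}/t$ and $q_J=\varepsilon^{-1/J}$. The $m$-th term in $\rho$ is $\frac tn(m+u\sqrt{q_{m+1}})$. Let $J$ be the largest integer with $J\le u\sqrt{q_J}$. It exists and is positive, because $u\sqrt{q_1}\ge1$ and $q_J\to1$.

If $q_J\ge2$, apply Theorem 3 with $D=J(t-1)$ and $\nu=\varepsilon q_J/(20D)$. Then
$$\Delta^2\nu=\frac{u^2q_Jt^2}{20nD}\ge\frac{Jt}{20n},$$
so (12) is at least $cJt/n$. By maximality of $J$, the choice $m=J$ gives $\rho\le(2J+1)t/n$.

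If $q_J<2$, the choice $m=J-1$ gives $\rho\le\min\{1,\,2\sqrt2\,\Delta\sqrt{\varepsilon/n}\}$. Use the simplex design with $\eta=\varepsilon/2$ and $D=\min\{n,\lceil\Delta\sqrt{\varepsilon n}\rceil\}$. Since $\Delta\sqrt{\varepsilon n}\ge1$, (12) is at least $c\min\{1,\Delta\sqrt{\varepsilon/n}\}$. ∎
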